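\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prb}{\mathsf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
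\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sF}{\mathscr{F}}

\title{\bf Attack-Resilient Weighted $\ell_1$ Observer\\ with the Minimax Failure Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted $\ell_1$ observers use an uncertain estimate of the attack support to withstand false data injection. The guarantee of Zheng and Anubi for such an observer needs a restricted isometry condition and a pruned prior with no errors. For $n$ states and labels of accuracy $p$, the confidence it certifies is at most $p^n$. This paper removes both requirements. We assume that attack locations and labels are independent across measurements, with known laws and reliabilities bounded away from one. The injected values are arbitrary and may depend on the prior. For any system, we define an information index $\kappa^\star$. For every $0<\kappa<\kappa^\star$, we construct weights with which one linear program recovers the state stably, except with probability $ne^{-\kappa+o(\kappa)}$. On decoupled systems, no estimator of any kind improves on this exponent, and $\kappa^\star=\ln n$ is the sharp threshold in the worst case over systems. As a consequence, we find the leading constant of the shortest horizon that suffices for all observable systems with invertible dynamics and a given observability index, when the attack rate is at least $50\%$ and below the label accuracy. For a fixed prior, we also give a bound with small explicit constants and half the exponent.
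\end{abstract}

\section*{NOTATION}
Vectors are bold and matrices are upper case. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\eig_{\min},\eig_{\max}$ for extreme eigenvalues. For an index set $\sT$, the subscript $\sT$ keeps the entries or rows in $\sT$, and $\|\be_{\sT}\|_{1,w}=\sum_{i\in\sT}w_i|e_i|$. Also, $t_+=\max\{t,0\}$ and $\bar\bu=\bu/\|\bu\|$. Probability and expectation are denoted by $\Prb$ and $\E$.

\section{INTRODUCTION}
A state estimator in a cyber-physical system (CPS) has to work even when an adversary rewrites some of its measurements. Estimation under such a \emph{false data injection attack} (FDIA) is an error correction problem, and $\ell_1$ minimization is its standard tractable decoder \cite{CT,FTD}. Without side information, fewer than half of the sensors may be attacked \cite{FTD}.

A \emph{support prior}, which labels each measurement as safe or attacked, can lift this limit. Zheng and Anubi \cite{ZA} prune the safe labels until all the remaining ones are correct with probability $\eta$. On that event, they bound the error of a two-level weighted $\ell_1$ observer under a \emph{restricted isometry property} (RIP), following Friedlander et al.\ \cite{FMSY}. Weaker RIP conditions for the same weights are given in \cite{CL}, and state recovery from an uncertain support prior is studied further in \cite{ZAD}. This approach has two limitations. The confidence in \cite{ZA} is exponentially small in the state dimension when the label accuracy is fixed (Remark~\ref{rem:compare}). Moreover, on some observable systems all two-level weights fail with constant probability, however long the horizon (Section~\ref{sec:examples}).

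The closest result without RIP that we know of comes from learning theory. Diakonikolas, Park and Tzamos \cite{DPT} rescale the rows of a regression problem to radial isotropic position and then minimize the $\ell_1$ residual. For i.i.d.\ rows in general position, each corrupted with probability $\pi<1/2$, they recover $n$ parameters from $\tilde O(n^3/(1-2\pi)^2)$ rows. Random attack times have also been treated in $\ell_1$ system identification \cite{KL}. Concentration bounds for subspaces of $L_1$ \cite{Tal,CP,NSU} control random sums of the relevant type at the scale $n\ln n$, but they lose constant factors in the exponent.

In this paper, we determine the exponent exactly in the worst case over systems. The measurements are assumed to be attacked and labelled independently, with reliabilities bounded away from one, and the attacker may see the prior. Each measurement then carries an amount of Bhattacharyya information, and $\kappa^\star$ is the least information per dimension over all subspaces of the state space. For every system, every $0<\kappa<\kappa^\star$ and every $\theta\in(0,1)$, a weighted $\ell_1$ observer satisfies an error bound of the form given in \cite{ZA} with probability at least
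\[
1-Kn\,e^{-(1-\theta)\kappa},
\]
where $K$ does not depend on the system, its dimension or the horizon. Up to $K$ and $\theta$, this is the union bound for $n$ separate majority votes. Thus no coupling between the states makes the exponent worse than in the decoupled case, where we prove a matching limit for all estimators.

Section~\ref{sec:model} sets up the models and proves this limit. Section~\ref{sec:design} constructs the observer and proves its guarantee. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes.

\section{MODEL DEVELOPMENT}\label{sec:model}
This section describes the plant, the attacker and the prior. It then shows what no estimator can achieve.

\subsection{Dynamical Model}
As in \cite{ZA}, the plant is
\[
\bx_{t+1}=A\bx_t,\qquad \by_t=C\bx_t+\be_t,
\]
with $\bx_t\in\R^n$ and $\by_t\in\R^m$. Stacking $T$ consecutive outputs gives
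\begin{equation}\label{eq:model}
\by=H\bx^\star+\be\in\R^N,\qquad N=Tm,
\end{equation}
where $\bx^\star$ is the first state in the window and $H$ has the block rows $CA^{T-1},\dots,CA,C$. The $i$th row of $H$ is $\bh_i^\top$. We call the index $i$ a \emph{node}; it stands for one sensor at one time. Apart from Corollary~\ref{cor:horizon} and the examples, the results do not use the block structure of $H$.

\subsection{Threat Model}
Let $\sT$ be the set of attacked nodes. Put $q_i=0$ for $i\in\sT$ and $q_i=1$ otherwise.

\begin{assumption}\label{as:attack}
The injection $\be_{\sT}$ is arbitrary. It may depend on the system, the state, the whole set $\sT$, the prior and the estimator.
\end{assumption}

The remaining part $\be_{\sT^c}$ is noise, and the model is \emph{noise-free} if $\be_{\sT^c}=\mathbf 0$. No bound on $|\sT|$ is imposed.

\subsection{Prior Model}
A localization algorithm supplies labels $\hat q_i\in\{0,1\}$, with $1$ meaning safe.

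\begin{assumption}\label{as:prior}
The pairs $(q_i,\hat q_i)$, $1\le i\le N$, are independent and have known laws. The \emph{reliabilities} $r_i=\Prb\{q_i=1\mid\hat q_i\}$ are less than one.
\end{assumption}

Two cases are of particular interest.
\begin{itemize}
\item \emph{Fixed prior.} The vector $\hat\bq$ is given, and $q_i=\epsilon_i\hat q_i+(1-\epsilon_i)(1-\hat q_i)$ with independent Bernoulli variables $\epsilon_i$ of mean $p_i$. This is the uncertainty model of \cite{ZA}, conditional on the labels. Here $r_i=p_i$ if $\hat q_i=1$, and $r_i=1-p_i$ otherwise.
\item \emph{Random prior.} Each node is attacked with probability $P_A$ and, independently, labelled correctly with probability $p$. Here $r_i$ is random, since it depends on $\hat q_i$.
\end{itemize}
Define
\begin{equation}\label{eq:lambda}
\lambda_i=\frac12\Big(\ln\frac{r_i}{1-r_i}\Big)_+,\qquad
\gamma_i=\tanh\lambda_i=(2r_i-1)_+,\qquad
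\beta_i=-\ln\E\sech\lambda_i .
\end{equation}
For a fixed prior, $\beta_i$ is the Bhattacharyya information $-\ln\big(2\sqrt{r_i(1-r_i)}\big)$ if $r_i>1/2$, and zero otherwise.

Throughout, $\Lambda>0$ is a deterministic upper bound on all the $\lambda_i$, and $D=2(1+\Lambda)^2$. We have $\beta_i\ge\E(1-\sqrt{1-\gamma_i^2})\ge\E\gamma_i^2/2$, and $\lambda\le(1+\lambda)\tanh\lambda$ for $\lambda\ge0$. Together with $\cosh\Lambda\le e^\Lambda$, this gives
\begin{equation}\label{eq:moment}
\E\lambda_i^2\le D\beta_i,\qquad \beta_i\le\Lambda .
\end{equation}

\begin{definition}[Information index]
With $W$ ranging over the nonzero subspaces of $\R^n$,
\[
\kappa^\star=\min_W\ \frac1{\dim W}\sum_{i:\ \bh_i\not\perp W}\beta_i .
\]
\end{definition}

Call $H$ \emph{decoupled} if each row is a nonzero multiple of a coordinate vector. In that case, let $\kappa_l$ be the sum of the $\beta_i$ over the nodes that read coordinate $l$. At least $\dim W$ coordinates are not identically zero on $W$, so $\kappa^\star=\min_l\kappa_l$. The next theorem applies the classical two-point testing argument to an explicit FDIA.

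\begin{theorem}\label{thm:limit}
Consider the noise-free model under Assumptions~\ref{as:attack} and~\ref{as:prior}, and any estimator $\hat\bx(\by,\hat\bq)$.
\begin{enumerate}
\item[(a)] If $\kappa^\star=0$, there are a state and a randomized attack for which $\Prb\{\|\hat\bx-\bx^\star\|<1\}\le1/2$.
\item[(b)] If $H$ is decoupled and $\kappa_l\le\kappa$ for all $l$, there are a state and a randomized attack for which
\begin{equation}\label{eq:limit}
\Prb\{\|\hat\bx-\bx^\star\|<1\}\le\exp\Big(-\frac n2\,e^{-\kappa-\sqrt{D\kappa}}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y_i^\star=\bh_i^\top\bx^\star$. If $y_i^\star\ne0$, an attacked node reports $-y_i^\star$ with probability $\min\{1,r_i/(1-r_i)\}$ and $0$ otherwise, independently of the other nodes. If $y_i^\star=0$, it reports $1$. Given $\hat q_i$, a node with $y_i^\star\neq0$ and $r_i>1/2$ therefore reads $y_i^\star$ or $-y_i^\star$, with probabilities $r_i$ and $1-r_i$. For every other node, the law of the reading depends only on $|y_i^\star|$.

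(a) Some unit vector $\bv$ is orthogonal to all $\bh_i$ with $\beta_i>0$. The other nodes have $r_i\le1/2$ almost surely. Hence the states $\bv$ and $-\bv$ produce the same law of the data, and they are at distance $2$.

(b) Draw $\bx^\star$ uniformly from $\{\pm1\}^n$. An error below $1$ identifies all $n$ signs. The $n$ coordinates and their data are independent, so this has probability at most $\prod_l(1-\pi_l)$, where $\pi_l$ is the Bayes error for sign $l$.

Let $P_\pm$ be the two laws of the data of coordinate $l$, and let $S=\frac12\ln(P_+/P_-)$. By \eqref{eq:lambda}, $Q=e^{\kappa_l}\sqrt{P_+P_-}$ is a product probability measure. Under $Q$, the variable $S$ is a sum of independent symmetric terms $\pm\lambda_i$, with variances
\[
\frac{\E[\lambda_i^2\sech\lambda_i]}{\E\sech\lambda_i}\le\E\lambda_i^2\le D\beta_i .
\]
The first inequality holds because $\lambda^2$ increases and $\sech\lambda$ decreases. By Jensen's inequality,
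\[
\pi_l=\frac12\sum\min\{P_+,P_-\}=\frac12e^{-\kappa_l}\,\E_Qe^{-|S|}\ge\frac12e^{-\kappa-\sqrt{D\kappa}} .
\]
So \eqref{eq:limit} holds on average over $\bx^\star$, and hence for some $\bx^\star$.
\end{proof}

\section{RESILIENT OBSERVER DESIGN}\label{sec:design}
We first compute the weights. We then show that a weighted $\ell_1$ observer attains the exponent in \eqref{eq:limit} on every system.

\subsection{Prior Pruning}
Let $\sI=\{i:\beta_i>0,\ \bh_i\ne\mathbf 0\}$. From now on, sums over nodes run over $\sI$. For \emph{attenuation factors} $\bd\in(0,1]^{\sI}$, put
\[
G(\bd)=\sum_i\beta_id_i^2\,\bh_i\bh_i^\top,\qquad \tau_i(\bd)=d_i^2\,\bh_i^\top G(\bd)^{-1}\bh_i .
\]

\begin{definition}[Balanced attenuation]
Given $\kappa>0$, the vector $\bd$ is \emph{$\kappa$-balanced} if $G=G(\bd)\succ0$ and $\tau_i(\bd)\le1/\kappa$ for all $i\in\sI$.
\end{definition}

For such a $\bd$, the vectors $\bu_i=\sqrt\kappa\,d_iG^{-1/2}\bh_i$ satisfy
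\begin{equation}\label{eq:iso}
0<\|\bu_i\|\le1,\qquad \sum_i\beta_i\bu_i\bu_i^\top=\kappa I .
\end{equation}

The pruning has two stages. The \emph{offline} stage uses only $H$ and the $\beta_i$. Given a step size $\xi>0$, it starts from $\bd=\mathbf 1$ and repeats the update
\begin{equation}\label{eq:update}
\text{choose $i$ with $\tau_i(\bd)>1/\kappa$ and replace $d_i^2$ by $e^{-\xi}d_i^2$}
\end{equation}
until no such $i$ remains. The \emph{online} stage reads the labels and sets
\begin{equation}\label{eq:weights}
w_i=d_i\lambda_i\quad(i\in\sI),\qquad w_i=0\quad(i\notin\sI).
\end{equation}
Thus a node is discarded when it is no more likely to be safe than attacked, and attenuated when it has too much influence on the estimate.

The factors $\lambda_i$ are the weights of the optimal majority vote \cite{NP}. The next lemma is a version of the known criterion for radial isotropic position \cite{Bar,For,HM}, and updates like \eqref{eq:update} appear in \cite{CLM}. We include a proof for completeness.

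\begin{lemma}\label{lem:prune}
A $\kappa$-balanced vector exists if $0<\kappa<\kappa^\star$, and none exists if $\kappa>\kappa^\star$. More precisely, if $0<(1+\xi)^2\kappa\le\kappa^\star$, then \eqref{eq:update} stops after at most
\[
\frac{(1+\xi)^2\kappa}{\xi^2\min_{i\in\sI}\beta_i}\,\ln\frac{\det G(\mathbf 1)}{\Delta}
\]
updates, where $\Delta$ is the minimum of $\det(H_B)^2\prod_{i\in B}\beta_i$ over all row bases $B\subseteq\sI$. The output satisfies $\sum_{i:\,d_i<1}\beta_i\le e^{\xi}n\kappa$.
\end{lemma}

\begin{proof}
Suppose that $\bd$ is $\kappa$-balanced, and let $P$ be the orthogonal projector onto $G^{1/2}W$. By \eqref{eq:iso},
\[
\kappa\dim W=\sum_i\beta_i\|P\bu_i\|^2\le\sum_{\bh_i\not\perp W}\beta_i ,
\]
so $\kappa\le\kappa^\star$.

Now let $(1+\xi)^2\kappa\le\kappa^\star$. Since $\kappa^\star>0$, the rows in $\sI$ span $\R^n$. Put $z_i=-\ln d_i^2$ and $\Phi=\sum_i\beta_iz_i$. An update at $i$ adds $\xi\beta_i$ to $\Phi$, and it multiplies $\det G$ by
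\[
1-(1-e^{-\xi})\beta_i\tau_i\le\exp\Big(-\frac{\xi\beta_i}{(1+\xi)\kappa}\Big).
\]
Hence $\ln\det G(\bd)\le\ln\det G(\mathbf 1)-\Phi/((1+\xi)\kappa)$ at all times.

For a lower bound, build a basis $B$ greedily in increasing order of $z_i$. For $t\ge0$, let $W_t$ be the orthogonal complement of $\{\bh_i:z_i\le t\}$. Then
\[
|\{i\in B:z_i>t\}|=\dim W_t\le\frac1{\kappa^\star}\sum_{z_i>t}\beta_i .
\]
Integrating over $t$ gives $\sum_{i\in B}z_i\le\Phi/\kappa^\star$. Keeping only the terms of $G$ in $B$, we get $\ln\det G(\bd)\ge\ln\Delta-\Phi/\kappa^\star$. The two bounds give
\[
\Phi\le\frac{(1+\xi)^2\kappa}{\xi}\ln\frac{\det G(\mathbf 1)}\Delta,
\]
which bounds the number of updates.

Finally, $G$ only decreases, so every updated node ends with $\tau_i\ge e^{-\xi}/\kappa$. The last claim follows from $\sum_i\beta_i\tau_i=n$.
\end{proof}

\subsection{Weighted $\ell_1$ Observer}
Fix a $\kappa$-balanced $\bd$ and the weights \eqref{eq:weights}. The observer is the linear program
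\begin{equation}\label{eq:observer}
\hat\bx\in\argmin_{\bz\in\R^n}\|\by-H\bz\|_{1,w}.
\end{equation}
Let $\underline\sigma=\sqrt{\eig_{\min}(G)}$. For $\mathbf a\in\R^{\sI}$, define the \emph{margin}
\[
\mu(\mathbf a)=\min_{\|\bv\|=1}\sum_ia_i|\bu_i^\top\bv| .
\]
The margin of interest is $\mu(\mathbf X)$, where $X_i=\lambda_i(2q_i-1)$. Four lemmas precede the main theorem. The first is the usual null space argument.

\begin{lemma}\label{lem:error}
If $\mu(\mathbf X)>0$, then for all $\bx^\star$ and $\be$, every solution of \eqref{eq:observer} satisfies
\[
\|\hat\bx-\bx^\star\|\le\frac{2\sqrt\kappa}{\underline\sigma\,\mu(\mathbf X)}\,\|\be_{\sT^c}\|_{1,w}.
\]
\end{lemma}

\begin{proof}
Let $\bx=\hat\bx-\bx^\star$, so that $\|\be-H\bx\|_{1,w}\le\|\be\|_{1,w}$. Use $|e_i-\bh_i^\top\bx|\ge|e_i|-|\bh_i^\top\bx|$ on $\sT$, and $|e_i-\bh_i^\top\bx|\ge|\bh_i^\top\bx|-|e_i|$ on $\sT^c$. This gives
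\[
\sum_iX_id_i|\bh_i^\top\bx|\le2\|\be_{\sT^c}\|_{1,w}.
\]
With $\bv=G^{1/2}\bx/\sqrt\kappa$, we have $d_i\bh_i^\top\bx=\bu_i^\top\bv$. The left side is therefore at least $\mu(\mathbf X)\|\bv\|\ge\mu(\mathbf X)\underline\sigma\|\bx\|/\sqrt\kappa$.
\end{proof}

The second lemma will replace adversarial signs by random signs on twice as many nodes, with no loss in probability. It is related to the contraction principle \cite{LT} and to the sign derandomization in \cite{CLMW}, where the signs are fixed before the support is drawn.

\begin{lemma}\label{lem:compare}
Let $a_i$ be independent real random variables, and let $Y_i$ be independent random continuous functions on the unit sphere, all taking finitely many values. Suppose that $Y_i(\bv)$ has the same law as $a_i|\bu_i^\top\bv|$ for each $i$ and each $\bv$. Then, for all $t\in\R$,
\[
\Prb\{\mu(\mathbf a)\le t\}\le\Prb\Big\{\min_{\|\bv\|=1}\sum_iY_i(\bv)\le t\Big\}.
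\]
\end{lemma}

\begin{proof}
Take the two families independent of each other, and replace the summands one at a time. When replacing the $i$th, condition on all the others and call their sum $f(\bv)$. Let $a^\circ$ be the largest value of $a_i$ for which $\min_\bv[f(\bv)+a_i|\bu_i^\top\bv|]\le t$. If there is no such value, there is nothing to prove. Otherwise, let $\bv^\circ$ attain the minimum for $a^\circ$. Then
\begin{align*}
\Prb\Big\{\min_\bv[f(\bv)+a_i|\bu_i^\top\bv|]\le t\Big\}
&=\Prb\{a_i\le a^\circ\}
\le\Prb\{f(\bv^\circ)+a_i|\bu_i^\top\bv^\circ|\le t\}\\
&=\Prb\{f(\bv^\circ)+Y_i(\bv^\circ)\le t\}
\le\Prb\Big\{\min_\bv[f(\bv)+Y_i(\bv)]\le t\Big\}.\qedhere
\end{align*}
\end{proof}

The third lemma is a form of the least squares dual certificate \cite{Fuchs} that tolerates a few violated constraints. This tolerance gives the factor $n$, instead of $N$, in the main theorem.

\begin{lemma}\label{lem:cert}
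Let $\alpha_i\ge0$, $M=\sum_i\alpha_i\bu_i\bu_i^\top\succ0$, $\bb\in\R^n$ and $c\in[0,1]$. Put
\[
Z_j=\bar\bu_j^\top M^{-1}\bb,\qquad R=\sum_j\alpha_j\|\bu_j\|^2\,(|Z_j|-1+c)_+ .
\]
Then
\begin{equation}\label{eq:mucirc}
\mu^\circ\triangleq\min_{\|\bv\|=1}\Big[\sum_i\alpha_i|\bu_i^\top\bv|-\bb^\top\bv\Big]\ge c\,\eig_{\min}(M)-R .
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $\bv$, we have $\bb^\top\bv=(M^{-1}\bb)^\top M\bv=\sum_j\alpha_j\|\bu_j\|Z_j\,\bu_j^\top\bv$. Since $|Z_j|\le1-c+(|Z_j|-1+c)_+$ and $|\bu_j^\top\bv|\le\|\bu_j\|\le1$, this is at most $(1-c)\sum_j\alpha_j|\bu_j^\top\bv|+R$. It remains to note that $\sum_j\alpha_j|\bu_j^\top\bv|\ge\bv^\top M\bv$.
\end{proof}

The main difficulty is that $M$ will be random. On events of probability $e^{-\kappa}$, it need not be close to its mean. The fourth lemma shows that, even at this scale, the direction of $M^{-1}\bu$ stays near a deterministic set whose size is independent of $n$ and $\kappa$.

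\begin{lemma}\label{lem:net}
For each $c\in(0,1)$, there is $K_0\ge1$, depending only on $c$ and $\Lambda$, with the following property. Let \eqref{eq:iso} hold with $\kappa\ge K_0$. Let $\alpha_i\in[0,\Lambda]$ be independent with $\operatorname{Var}\alpha_i\le D\beta_i$, and put
\[
M=\sum_i\alpha_i\bu_i\bu_i^\top,\qquad \mathscr E=\{cI\preceq M/(5D\kappa)\preceq I\}.
\]
Then, for each unit vector $\bu$, there is a deterministic nonempty set $\sN$ of at most $K_0$ unit vectors such that
\[
\Prb\Big\{\mathscr E,\ \operatorname{dist}\Big(\frac{M^{-1}\bu}{\|M^{-1}\bu\|},\sN\Big)>\frac c2\Big\}\le K_0e^{-\kappa}.
\]
\end{lemma}

\begin{proof}
We use the inequality of Klein and Rio \cite[Theorem 1.1(b)]{KR} in the following form. Let $F$ be the norm of a sum of independent centered vectors, each of norm at most $\Lambda$. Let $\varsigma^2$ be the largest eigenvalue of the covariance of the sum. Then, for $t>0$,
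\begin{equation}\label{eq:KR}
\Prb\{F\ge\E F+t\}\le\exp\Big(-\frac t{4\Lambda}\ln\Big(1+2\ln\Big(1+\frac{\Lambda t}{\varsigma^2+2\Lambda\E F}\Big)\Big)\Big).
\end{equation}

Put $\rho=c^3/16$ and
\[
\Psi(\bv)=\bv-\frac{M\bv}{5D\kappa}+c\,\bu .
\]
On $\mathscr E$, the map $\Psi$ sends the unit ball into itself and is a contraction with factor $1-c$. Its fixed point $\bz$ is a positive multiple of $M^{-1}\bu$, with $c\le\|\bz\|\le1$.

\emph{One iteration.} Fix a deterministic $\bv$ in the unit ball. The covariance matrix of $M\bv$ has trace
\[
\sum_i\operatorname{Var}(\alpha_i)(\bu_i^\top\bv)^2\|\bu_i\|^2\le D\kappa .
\]
For an integer $k\ge1$, let $P$ project onto the orthogonal complement of its top $\min\{k,n\}$ eigenvectors. Put $F=\|P(M\bv-\E M\bv)\|$. Then $\E F\le\sqrt{D\kappa}$ and $\varsigma^2\le D\kappa/k$. With $t=\rho\kappa$, the innermost fraction in \eqref{eq:KR} is at least
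\[
\frac{\Lambda\rho}{D/k+2\Lambda\sqrt{D/\kappa}},
\]
which tends to infinity as $k,\kappa\to\infty$. We can therefore fix $k$ and a lower bound on $\kappa$, depending only on $c$ and $\Lambda$, such that $\Prb\{F>2\rho\kappa\}\le e^{-\kappa}$. (This is trivial if $F$ vanishes identically.) Outside this exceptional event, $\Psi(\bv)$ lies within $\rho$ of the deterministic affine space $E_\bv=\E\Psi(\bv)+\ker P$, whose dimension is at most $k$.

Among the points of the unit ball within $\rho$ of $E_\bv$, choose a maximal $3\rho$-separated set $\sN(\bv)$. The projections of its points onto $E_\bv$ are $\rho$-separated and lie in a ball of radius one. Hence $|\sN(\bv)|\le(1+2/\rho)^k$. On $\mathscr E$ and outside the exceptional event, $\Psi(\bv)$ lies within $3\rho$ of $\sN(\bv)$.

\emph{Repeated iterations.} Choose $L$, depending only on $c$, with $(1-c)^L\le c^2/16$. Define the deterministic sets $\sN_0=\{\mathbf 0\}$ and $\sN_{l+1}=\bigcup_{\bv\in\sN_l}\sN(\bv)$. The exceptional events of the points of $\sN_0,\dots,\sN_{L-1}$ have total probability at most $L(1+2/\rho)^{kL}e^{-\kappa}$. On $\mathscr E$ and outside these events, there are $\bv_l\in\sN_l$ with
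\[
\|\bv_{l+1}-\bz\|\le(1-c)\|\bv_l-\bz\|+3\rho .
\]
Thus $\|\bv_L-\bz\|\le c^2/16+3\rho/c=c^2/4$. In particular $\bv_L\ne\mathbf 0$, and $\|\bar\bv_L-\bar\bz\|\le2\|\bv_L-\bz\|/\|\bz\|\le c/2$. Let $\sN$ consist of $\bu$ and the normalized nonzero points of $\sN_L$, and take $K_0$ large enough.
\end{proof}

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model} under Assumptions~\ref{as:attack} and~\ref{as:prior}, with $\lambda_i\le\Lambda$. Let $\bd$ be $\kappa$-balanced, as provided by Lemma~\ref{lem:prune} for any $0<\kappa<\kappa^\star$, and let $\theta\in(0,1)$. Then, with probability at least $\eta$, every solution of \eqref{eq:observer} satisfies
\begin{equation}\label{eq:bound}
\|\hat\bx-\bx^\star\|\le\frac{C_1}{\underline\sigma\sqrt\kappa}\,\|\be_{\sT^c}\|_{1,w}
\end{equation}
simultaneously for all $\bx^\star$ and $\be$, with the following constants.
\begin{enumerate}
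\item[(a)] In general,
\[
\eta=1-Kn\,e^{-(1-\theta)\kappa},\qquad C_1=320D/\theta^2,
\]
where $K$ depends only on $\theta$ and $\Lambda$.
\item[(b)] For a fixed prior, one may also take
\[
\eta=1-8n\,e^{-(1-\theta)\kappa/2},\qquad C_1=4/\theta .
\]
\end{enumerate}
In particular, recovery is exact with probability at least $\eta$ in the noise-free case.
\end{theorem}

\begin{proof}
Given $\lambda_i$, let $s_i$ equal $1$ or $-1$ with probability $(1-\gamma_i)/2$ each, and $0$ with probability $\gamma_i$. The pairs $(\lambda_i,s_i)$ are taken to be independent.

\medskip
\noindent\emph{Part (a).} Put $\varepsilon=\theta/4$ and $c=\varepsilon/(5D)$, and take $K_0$ from Lemma~\ref{lem:net}. We may assume $\kappa\ge K_0$, since otherwise a large $K$ makes $\eta\le0$. The constants $K_1,K_2$ below depend only on $\theta$ and $\Lambda$.

\emph{Step 1: random signs.} Define
\[
\alpha_i=\lambda_i(1-s_i^2),\qquad \zeta_i=\lambda_is_i,\qquad \bb=\sum_i\zeta_i\bu_i,\qquad V=\sum_i\zeta_i^2\bu_i\bu_i^\top,
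\]
and let $M$, $Z_j$, $R$ and $\mu^\circ$ be as in Lemma~\ref{lem:cert}. Fix $t\ne0$. Given $\lambda_i>0$, the variable $\alpha_i|t|-\zeta_it$ equals $-\lambda_i|t|$ with probability $(1-\gamma_i)/2=1-r_i$, and $\lambda_i|t|$ otherwise. It vanishes if $\lambda_i=0$ or $t=0$. So it always has the law of $X_i|t|$. Lemma~\ref{lem:compare}, with $Y_i(\bv)=\alpha_i|\bu_i^\top\bv|-\zeta_i\bu_i^\top\bv$, gives
\begin{equation}\label{eq:dom}
\Prb\{\mu(\mathbf X)\le t\}\le\Prb\{\mu^\circ\le t\}\qquad(t\in\R).
\end{equation}

\emph{Step 2: a scalar inequality.} We claim that
\begin{equation}\label{eq:scalar}
\E e^{-t^2\alpha_i}\le\E e^{t\zeta_i-t^2\alpha_i}\le e^{-\beta_it^2}\qquad(|t|\le1).
\end{equation}
Given $\lambda_i=\lambda$, the middle expectation is $(1-\gamma)\cosh(\lambda t)+\gamma e^{-\lambda t^2}$, where $\gamma=\tanh\lambda$. The first inequality follows from $\cosh\ge1$. For the second, consider
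\[
\phi(z)=(\cosh\lambda)^z\big[(1-\gamma)\cosh(\lambda\sqrt z)+\gamma e^{-\lambda z}\big].
\]
After expanding the bracket, the first term is a power series in $z$ with nonnegative coefficients, and the second is an exponential. So $\phi$ is convex on $[0,1]$. Also $\phi(0)=\phi(1)=1$, because $(1\pm\gamma)\cosh\lambda=e^{\pm\lambda}$. Hence $\phi\le1$ on $[0,1]$, and the conditional expectation is at most $(\sech\lambda)^{t^2}$. Averaging over $\lambda_i$ and using the concavity of $x\mapsto x^{t^2}$ proves \eqref{eq:scalar}.

\emph{Step 3: conditioning of $M$.} For independent random symmetric matrices $S_i$, Tropp's bound \cite[Theorem 3.6]{Tropp} gives
\[
\Prb\Big\{\eig_{\max}\Big(\sum_iS_i\Big)\ge t\Big\}\le e^{-t}\tr\exp\Big(\sum_i\log\E e^{S_i}\Big)\qquad(t\in\R).
\]
If $S_i=\chi_i\bu_i\bu_i^\top$ with a scalar $\chi_i$, then $\log\E e^{S_i}=\big(\ln\E e^{\chi_i\|\bu_i\|^2}\big)\bar\bu_i\bar\bu_i^\top$.

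For $\chi_i=-\alpha_i$, this is at most $-\beta_i\bu_i\bu_i^\top$ by \eqref{eq:scalar}. Taking $t=-\varepsilon\kappa$ gives $\Prb\{\eig_{\min}(M)\le\varepsilon\kappa\}\le ne^{-(1-\varepsilon)\kappa}$.

Next take $\chi_i=(\alpha_i+\zeta_i^2)/D\in[0,1]$. By \eqref{eq:moment} and $\gamma_i\le\lambda_i$, each of $\E\alpha_i$, $\E\alpha_i^2$ and $\E\zeta_i^2$ is at most $D\beta_i$. Since $e^x\le1+2x$ on $[0,1]$, we get $\log\E e^{S_i}\preceq4\beta_i\bu_i\bu_i^\top$. Taking $t=5\kappa$ gives $\Prb\{\|M+V\|\ge5D\kappa\}\le ne^{-\kappa}$. Therefore
\begin{equation}\label{eq:good}
\sG=\{M\succeq\varepsilon\kappa I,\ M+V\preceq5D\kappa I\}
\quad\text{satisfies}\quad
\Prb(\sG^c)\le2ne^{-(1-\varepsilon)\kappa}.
\end{equation}
Note that $\sG$ is contained in the event $\mathscr E$ of Lemma~\ref{lem:net}.

\emph{Step 4: one entry of the certificate.} Fix $j$. Let $\Prb'$ and $\E'$ denote conditioning on any one positive value of $\alpha_j$. The pairs $(\alpha_i,\zeta_i)$ remain independent, and the $j$th is now constant with $\zeta_j=0$. For a deterministic unit vector $\bv$, \eqref{eq:scalar}, \eqref{eq:iso} and \eqref{eq:moment} give
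\begin{equation}\label{eq:chernoff}
\E'\exp(\bv^\top\bb-\bv^\top M\bv)\le\exp\Big(-\sum_{i\ne j}\beta_i(\bu_i^\top\bv)^2\Big)\le e^{\Lambda-\kappa}.
\end{equation}
Let $\sF$ be the $\sigma$-field generated by all the $\alpha_i$ and $\zeta_i^2$. It determines $M$, $V$ and $\sG$. Given $\sF$, the signs of the nonzero $\zeta_i$ are independent and uniform. For an $\sF$-measurable $\bz\neq\mathbf 0$ and $t>0$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\Prb'\{\bz^\top\bb\ge t\mid\sF\}\le\exp\Big(-\frac{t^2}{10D\kappa\|\bz\|^2}\Big)\qquad\text{on }\sG .
\end{equation}

On $\sG$, let $\bg=M^{-1}\bar\bu_j/\|M^{-1}\bar\bu_j\|$. Then $Z_j=\bg^\top\bb/\|M\bg\|$ and $\bg^\top M\bg\le\|M\bg\|\le5D\kappa$. Hence $Z_j\ge1-c$ implies
\begin{equation}\label{eq:violate}
\bg^\top\bb-\bg^\top M\bg\ge-c\|M\bg\|\ge-\varepsilon\kappa .
\end{equation}
Apply Lemma~\ref{lem:net} under $\Prb'$ with $\bu=\bar\bu_j$. Let $\bv$ be a point of $\sN$ nearest to $\bg$, with ties broken in a fixed order. Both $\bg$ and $\bv$ are $\sF$-measurable. Within $\sG$, we discard two events:
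\begin{itemize}
\item $\|\bg-\bv\|>c/2$, which has probability at most $K_0e^{-\kappa}$;
\item $\|\bg-\bv\|\le c/2$ and $(\bg-\bv)^\top\bb\ge\varepsilon\kappa$, which has probability at most $e^{-10D\kappa}\le e^{-\kappa}$ by \eqref{eq:hoeffding}.
\end{itemize}
On the rest of $\sG$, we have $|\bv^\top M\bv-\bg^\top M\bg|\le2\|M\|\,\|\bg-\bv\|\le\varepsilon\kappa$. There, \eqref{eq:violate} implies $\bv^\top\bb-\bv^\top M\bv\ge-3\varepsilon\kappa$. By \eqref{eq:chernoff} and a union bound over $\sN$, this has probability at most $K_0e^\Lambda e^{-(1-3\varepsilon)\kappa}$. Since $Z_j$ is symmetric given $\sF$,
\[
\Prb'\{\sG,\ |Z_j|\ge1-c\}\le K_1e^{-(1-3\varepsilon)\kappa}.
\]

On $\sG$, we also have $\|M^{-1}\bar\bu_j\|\le1/(\varepsilon\kappa)$. By \eqref{eq:hoeffding} and $\kappa\ge1$, the moment $\E'[1_{\sG}|Z_j|^{1/\varepsilon}]$ is then bounded in terms of $\varepsilon$ and $D$. H\"older's inequality and $(1-\varepsilon)(1-3\varepsilon)\ge1-\theta$ yield
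\begin{equation}\label{eq:excess}
\E'\big[1_{\sG}(|Z_j|-1+c)_+\big]\le K_2e^{-(1-\theta)\kappa}.
\end{equation}

\emph{Step 5: summation.} The bound \eqref{eq:excess} holds for every $j$ and every positive value of $\alpha_j$. Consequently
\[
\E[1_{\sG}R]\le K_2e^{-(1-\theta)\kappa}\sum_j\|\bu_j\|^2\,\E\alpha_j\le K_2Dn\kappa\,e^{-(1-\theta)\kappa}.
\]
On $\sG$, Lemma~\ref{lem:cert} gives $\mu^\circ\ge c\varepsilon\kappa-R$. By \eqref{eq:dom}, \eqref{eq:good} and Markov's inequality,
\[
\Prb\Big\{\mu(\mathbf X)\le\frac{c\varepsilon\kappa}2\Big\}\le\Big(2+\frac{2K_2D}{c\varepsilon}\Big)n\,e^{-(1-\theta)\kappa}.
\]
Since $c\varepsilon/2=\theta^2/(160D)$, Lemma~\ref{lem:error} proves (a).

\medskip
\noindent\emph{Part (b).} Now $\lambda_i>0$ is deterministic for $i\in\sI$, and $\beta_i=\ln\cosh\lambda_i$. We may assume $\kappa\ge2$, since otherwise $\eta<0$. Apply Lemma~\ref{lem:cert} with
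\[
\alpha_i=\lambda_i\gamma_i,\qquad \zeta_i=\lambda_i(1+\gamma_i)s_i,\qquad \bb=\sum_i\zeta_i\bu_i,\qquad c=\frac1\kappa+\frac\theta2\le1 .
\]
We have
\begin{equation}\label{eq:alpha}
\beta_i+\gamma_i^2/2\le\alpha_i\le2\beta_i .
\end{equation}
Indeed, $\alpha_i-\beta_i=\int_0^{\lambda_i}t\sech^2t\,dt\ge\int_0^{\lambda_i}\tanh t\,\sech^2t\,dt=\gamma_i^2/2$, and $\beta_i=\int_0^{\lambda_i}\tanh t\,dt\ge\alpha_i/2$ by concavity. Thus $M$ is deterministic and $\kappa I\preceq M\preceq2\kappa I$.

Couple the variables so that $q_i=0$ exactly when $s_i=1$. Then $\E[s_i\mid q_i=1]=-(1-\gamma_i)/(1+\gamma_i)$, so $X_i'=\alpha_i-\zeta_i$ satisfies $\E[X_i'\mid\bq]=X_i$. The function $(c\kappa-\mu(\cdot))_+$ is convex, and $X_i'|t|$ has the law of $\alpha_i|t|-\zeta_it$. Jensen's inequality, Lemma~\ref{lem:compare} and Lemma~\ref{lem:cert}, in this order, give
\begin{equation}\label{eq:chain}
\E(c\kappa-\mu(\mathbf X))_+\le\E(c\kappa-\mu(\mathbf X'))_+\le\E(c\kappa-\mu^\circ)_+\le\E R .
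\end{equation}

For $|z|\le1$, we have $\cosh(z\lambda)-1\le z^2(\cosh\lambda-1)\le\frac12z^2\sinh^2\lambda$. So for $|t|\le1$, using \eqref{eq:alpha} in the last step,
\[
\ln\E e^{t\zeta_i/2}\le(1-\gamma_i)\frac{t^2(1+\gamma_i)^2}{8}\sinh^2\lambda_i\le\frac{t^2\gamma_i^2}4\le\frac{t^2(\alpha_i-\beta_i)}2 .
\]
Hence $\E\exp\big((|\bg^\top\bb|-\bg^\top M\bg)/2\big)\le2e^{-\kappa/2}$ for every deterministic unit vector $\bg$.

Take $\bg$ along $M^{-1}\bar\bu_j$. Then $Z_j=\bg^\top\bb/\|M\bg\|$ and $\kappa\le\bg^\top M\bg\le\|M\bg\|\le2\kappa$. Using $x_+\le2e^{x/2-1}$,
\[
\E(|Z_j|-1+c)_+\le\frac1\kappa\,\E\big(|\bg^\top\bb|-\bg^\top M\bg+2c\kappa\big)_+\le\frac4\kappa\,e^{c\kappa-1-\kappa/2}=\frac4\kappa\,e^{-(1-\theta)\kappa/2}.
\]
Since $\sum_j\alpha_j\|\bu_j\|^2=\tr M\le2n\kappa$, we get $\E R\le8ne^{-(1-\theta)\kappa/2}$. Finally, $\mu(\mathbf X)\le\theta\kappa/2$ means that $c\kappa-\mu(\mathbf X)\ge1$. By \eqref{eq:chain}, this event has probability at most $\E R$. Lemma~\ref{lem:error} proves (b).
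\end{proof}

\begin{remark}[Sharpness]
Fix $\Lambda$ and $\varepsilon\in(0,1)$, and let $n\to\infty$. If $\kappa^\star\ge(1+\varepsilon)\ln n$, the observer succeeds with probability tending to one, for every system. On a decoupled system with all $\kappa_l=\kappa^\star\le(1-\varepsilon)\ln n$, Theorem~\ref{thm:limit}(b) shows that every estimator can be made to fail with probability tending to one. This is optimality in the worst case over systems, and a particular system may need less information. The constant $K$ produced by the proof is very large, so part (b) is the one to use for numerical guarantees.
\end{remark}

\begin{remark}[Comparison with \cite{ZA}]\label{rem:compare}
The main theorem of \cite{ZA} concerns a matrix $U_2^\top$ with orthonormal rows whose kernel is the range of $H$. Its hypotheses force the restricted isometry constant $\delta_s$ of $U_2^\top$ to be less than one, for an order $s$ at least the number of nodes outside the pruned safe set. So no nonzero $H\bx$ vanishes on the pruned safe set, and that set has at least $n$ nodes. The pruning constraint $\prod_ip_i\ge\eta$ then gives
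\[
\eta\le\big(\max_ip_i\big)^n
\]
for every horizon. Theorem~\ref{thm:main} has no such ceiling, because it allows attacked nodes to survive the pruning. It also needs no RIP. If all $\beta_i$ equal $\beta>0$ and $H$ has full column rank, then $\bd=\mathbf 1$ is already $(\beta/\delta_1)$-balanced, so even without attenuation only the constant of order one matters. On the other hand, RIP arguments apply to every support consistent with a correct pruned prior, whereas Theorem~\ref{thm:main} uses the randomness of the support in Assumption~\ref{as:prior}.
\end{remark}

\begin{remark}[Conservative reliabilities]
The margin $\mu(\mathbf X)$ is nondecreasing in each $q_i$. Theorem~\ref{thm:main} therefore remains valid if the $r_i$ used in the design are only lower bounds on the true reliabilities. To see this, declare additional nodes attacked, independently, until the bounds are exact. This also covers labels with $p_i=1$.
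\end{remark}

\subsection{Horizon Length}
For an observable pair $(A,C)$, the \emph{observability index} $\nu$ is the least horizon for which $H$ has rank $n$.

\begin{corollary}\label{cor:horizon}
Consider the noise-free model under Assumption~\ref{as:attack}, with a random prior, $1/2\le P_A<1$ and $1/2<p<1$. If $P_A\ge p$, no estimator guarantees exact recovery with probability above $1/2$, for any system and horizon. If $P_A<p$, put
\[
\beta=-\ln\Big[1-\Big(\sqrt{(1-P_A)p}-\sqrt{P_A(1-p)}\Big)^2\Big].
\]
\begin{enumerate}
\item[(a)] Let $\theta\in(0,1)$. For every observable pair with $A$ invertible and every $T\ge\nu$, the observer \eqref{eq:observer} with $\kappa=(1-\theta/2)\beta\lfloor T/\nu\rfloor$ is exact with probability at least
\[
1-Kn\,e^{-(1-\theta)\beta\lfloor T/\nu\rfloor},
\]
where $K$ depends only on $\theta$, $P_A$ and $p$.
\item[(b)] For every $\nu$ dividing $n$, there is such a pair with index $\nu$ on which every estimator obeys \eqref{eq:limit}, with $\kappa=\beta\lceil T/\nu\rceil$, for some state and attack.
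\end{enumerate}
Thus, for fixed $P_A<p$ and $n\to\infty$ with $\nu$ dividing $n$, the shortest horizon that gives a fixed confidence in $(0,1)$ on all these systems is $(1+o(1))\,\nu\ln n/\beta$.
\end{corollary}

\begin{proof}
Let $a=(1-P_A)p$ and $a'=P_A(1-p)$. A node labelled attacked has $r_i<1/2$. A node is labelled safe with probability $a+a'$, and then $r_i=a/(a+a')$. This exceeds $1/2$ exactly when $P_A<p$. If $P_A\ge p$, then $\kappa^\star=0$ and Theorem~\ref{thm:limit}(a) applies. Otherwise $\E\sech\lambda_i=1-a-a'+2\sqrt{aa'}$, so $\beta_i=\beta$, and we may take $\Lambda=\frac12\ln(a/a')$.

(a) Since $A$ is invertible, the rows from any $\nu$ consecutive times have rank $n$. For any subspace $W$, at least $\dim W$ of them are not orthogonal to $W$. Hence $\kappa^\star\ge\beta\lfloor T/\nu\rfloor$. Apply Theorem~\ref{thm:main}(a) with $\theta/2$.

(b) Let $A$ permute the coordinates in $n/\nu$ cycles of length $\nu$, and let $C$ read one coordinate of each cycle. The index is $\nu$, the matrix $H$ is decoupled, and each coordinate is read at most $\lceil T/\nu\rceil$ times. Apply Theorem~\ref{thm:limit}(b).
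\end{proof}

\section{NUMERICAL EXAMPLES}\label{sec:examples}
The numbers in this section are evaluations of the bounds proved above. They are not simulation results.

\subsection{Certified Confidence}
Take $m=20$ and $n=10$, the dimensions used in \cite{ZA}, with $A$ invertible and a fixed prior with all $p_i=0.9$. Suppose that, at each time, the rows of $C$ labelled safe have rank $n$. These nodes have $\beta_i=-\ln0.6>0.51$, so $\kappa^\star>0.51\,T$. Theorem~\ref{thm:main}(b), with $\kappa=T/2$ and $\theta=0.1$, certifies a confidence above $0.99$ for $T=40$ and above $1-1.3\times10^{-6}$ for $T=80$. By Remark~\ref{rem:compare}, the theorem of \cite{ZA} certifies at most $0.9^{10}<0.35$ for any $T$.

For a random prior with $p=0.9$, the constant $1/\beta$ in Corollary~\ref{cor:horizon} is about $4.5$, $14.9$ and $49.5$ at attack rates of $50\%$, $70\%$ and $80\%$.

\subsection{A System on Which Two Weight Levels Fail}
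Let $n=1$, $A=1/3$ and $C=[1\ \ 1]^\top$. Take a fixed prior that labels all nodes safe, with $p_i=p\in(1/2,1)$. Consider any weights with values in $\{1,\omega\}$, chosen before the measurements are seen.

Each value $|h_i|=3^{-t}$ occurs twice. So within each weight class, the two largest $|h_i|$ make up at least two thirds of the sum. With probability at least $(1-p)^4$, these at most four nodes are all attacked. If the attacked nodes then report the outputs of any false state, that state minimizes the weighted residual. The failure probability is thus at least $(1-p)^4$ for every horizon, pruned set and $\omega$. In particular, no sharper RIP analysis of the two-level observer could give Theorem~\ref{thm:main}.

In contrast, $d_i=3^{1-T}/|h_i|$ is $\kappa$-balanced with $\kappa=-T\ln(4p(1-p))$. By Theorems~\ref{thm:main}(a) and~\ref{thm:limit}(b), the worst-case failure probability of \eqref{eq:observer} is $(4p(1-p))^{T+o(T)}$, and no estimator has a better exponent.

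\section{CONCLUSION}\label{sec:conclusion}
When nodes are attacked and labelled independently, with reliabilities bounded away from one, a weighted $\ell_1$ observer needs neither restricted isometry nor an error-free pruned prior. Log-odds weights, attenuated to limit the influence of each node, give a failure probability of at most $ne^{-\kappa+o(\kappa)}$ for every $0<\kappa<\kappa^\star$. Against an attacker who sees the prior, this exponent and the threshold $\kappa^\star=\ln n$ are optimal among all estimators in the worst case over systems. The analysis does not cover attacks that stay on the same sensors throughout the window, since these violate the independence assumption.

\end{document}
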